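# Local Inference in PDGs, and a Sharp Threshold for Unweighted PDGs of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Probabilistic Dependency Graph (PDG) [2] is a collection of conditional probability distributions (cpds) that may conflict. Its semantics selects the joint distributions that best reconcile them, and a parameter γ weighs qualitative structure against data.

The manuscript *Inference, Dynamics, and Inconsistency in PDGs* [1] proposes to find these distributions by *local inconsistency reduction* (LIR), which repairs one small part of the model at a time. It also conjectures that inference takes polynomial time at bounded tree-width, and it leaves three questions open. How can one get convergence rates when relative entropy is not Lipschitz? What happens when γ is not small? Is the problem fixed-parameter tractable?

Richardson, Halpern and De Sa [3] later proved the conjecture in the convex range $\beta\ge\gamma\alpha$, using a global interior-point method that takes $\tilde O(N^4)$ time on $N$ variables. LIR has since been developed as a heuristic [4].

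This paper answers the three questions, for finite variables and $\gamma>0$. Let $n$ be the number of variables plus the number of arcs.

1. **Local reduction converges on every graph.** When $\beta\ge\gamma\alpha$, a randomized form of LIR converges linearly to the optimal distribution. For bounded $\beta/\gamma$ and bounded table sizes, it reaches accuracy ε in $O(n\log n\log(n/\varepsilon))$ expected steps. On average, a step needs at most two marginals of a factor graph with the same shape as the PDG. The number of steps is bounded independently of the graph and the cpds (Theorem 3.2).

2. **There is a sharp threshold at γ = 1.** Consider unweighted PDGs ($\alpha=\beta=1$) with bounded tree-width and bounded value sets. For every fixed $\gamma\in(0,1]$, inference takes $\tilde O(n\log(1/\varepsilon))$ expected arithmetic operations. For every rational $\gamma>1$ it is NP-hard, even on trees (Theorems 4.1 and 4.2).

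3. **Above the threshold, inconsistency can still be approximated.** For unweighted binary PDGs of fixed tree-width $w$, and fixed rational $\gamma>1$, constant additive error takes time $n^{O(2^w)}$. Under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(2^w)$, so this problem is not fixed-parameter tractable (Theorems 4.3 and 4.4).

The cost of the local algorithm grows almost linearly in $1/\gamma$, so it does not cover the limit $\gamma\to0$.

**Outline.** Section 2 rewrites a PDG so that every local repair removes exactly as much global inconsistency as it finds. Section 3 shows that a random repair finds a fixed share of what remains. Section 4 treats bounded tree-width. Proofs are in Appendix A.

**Notation and PDGs.** Logarithms are natural, $H$ is entropy, and $D$ is relative entropy. Arithmetic operations include comparisons, exp and log.

**Definition 1.1.** A PDG $\mathcal M$ has $N$ variables with finite value sets and $A\ge1$ arcs, which may be parallel. An arc $a:S_a\to T_a$ joins disjoint sets of variables, and $S_a$ may be empty. It carries a cpd $p_a(T_a|S_a)$ and finite weights $\alpha_a\ge0$ and $\beta_a>0$. Write
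$$D_a(\mu\|p)=\sum_s\mu(S_a{=}s)\,D\big(\mu(T_a|s)\,\|\,p(\cdot|s)\big).$$
The score of a joint distribution μ is
$$[\![\mathcal M]\!]_\gamma(\mu)=\sum_a\beta_aD_a(\mu\|p_a)+\gamma\Big(\sum_a\alpha_aH_\mu(T_a|S_a)-H(\mu)\Big).$$
The minimum score is the *inconsistency* $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$. *Inference* means computing probabilities under a minimizer. The tree-width of $\mathcal M$ is that of the hypergraph with edges $S_a\cup T_a$. □

Put
$$\kappa_a=\beta_a/\gamma-\alpha_a,\qquad \Psi=\prod_a p_a^{\beta_a/\gamma},\qquad \Omega=\{\omega:\Psi(\omega)>0\}.$$
We assume that the inconsistency is finite, which means $\Omega\ne\emptyset$. Only distributions on Ω have finite score, and for them
$$F(\mu):=\tfrac1\gamma[\![\mathcal M]\!]_\gamma(\mu)=-H(\mu)-\mathbb E_\mu\log\Psi-\sum_a\kappa_aH_\mu(T_a|S_a).\tag{1}$$
The *convex range* is the case where every $\kappa_a\ge0$. There $F$ is strictly convex, and we call its minimizer $\mu^*$.

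## 2 Inference via Residual Inconsistency

The case for gradient descent in [1, Prop 2.5] rests on the convexity of $p\mapsto\langle\!\langle\mathcal M+p\rangle\!\rangle_\gamma$, where $\mathcal M+p$ adds an arc with cpd $p$. Later work [4] notes that convexity can fail and asks whether the map is at least quasi-convex. It is not.

> **Example 1.** Let $X,Y$ be binary, with $\alpha=0$ and $\beta=1$ on all arcs. Let $\mathcal M$ have one arc $Y\to X$, which copies $Y$ with probability 3/4. The cpds $p_0(Y|X)$ and $p_1(Y|X)$ that always output 0 and always output 1 are each consistent with $\mathcal M$. Their midpoint makes $Y$ uniform and independent of $X$, which contradicts $\mathcal M$. So at $\gamma=0$ the midpoint is strictly more inconsistent than both ends. Entropy is bounded, so the same holds for all small $\gamma>0$. □

We therefore use a different argument. Throughout Sections 2 and 3, we work in the convex range.

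**Definition 2.1.** A *state* $q$ assigns to each arc a cpd $q_a(T_a|S_a)$ that is positive on Ω. It determines a factor graph
$$\nu_q(\omega)=\frac1{Z(q)}\,\Psi(\omega)\prod_aq_a(\omega)^{-\kappa_a}\qquad(\omega\in\Omega),$$
where $Z(q)$ is the normalizing constant. □

**Prop 2.1.** *For every state $q$ and every distribution μ on Ω,*
$$F(\mu)=-\log Z(q)+D(\mu\|\nu_q)+\sum_a\kappa_aD_a(\mu\|q_a).\tag{2}$$

So each state gives an equivalent set of beliefs: the joint distribution $\nu_q$, held with confidence 1, and the cpds $q_a$, held with confidences $\kappa_a$. Their inconsistency is the *residual*
$$R(q):=\min_\mu\Big[D(\mu\|\nu_q)+\sum_a\kappa_aD_a(\mu\|q_a)\Big]=F(\mu^*)+\log Z(q).$$
It has an upper bound that can be computed from marginals of $\nu_q$:
$$G(q):=\sum_a\kappa_aD_a(\nu_q\|q_a).$$

**Corollary 2.1.1.** *$D(\mu^*\|\nu_q)\le R(q)\le G(q)$. In particular, $-\gamma\log Z(q)$ is within $\gamma G(q)$ of $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$.*

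Now attend to just two of these beliefs, $\nu=\nu_q$ and one cpd $q_a$. Their *local inconsistency* is
$$r_a(q):=\min_\mu\big[D(\mu\|\nu)+\kappa_aD_a(\mu\|q_a)\big].$$
It can be resolved in closed form. With $\eta=1/(1+\kappa_a)$, let
$$c_s=\sum_t\nu(t|s)^\eta q_a(t|s)^{1-\eta},\qquad \hat q_a(t|s)=\frac{\nu(t|s)^\eta q_a(t|s)^{1-\eta}}{c_s}.\tag{3}$$
If $\nu(s)=0$, take $c_s=1$ and $\hat q_a(\cdot|s)=q_a(\cdot|s)$.

**Prop 2.2.** *We have $r_a(q)=-\log\sum_s\nu(s)c_s^{1+\kappa_a}$. If $q'$ is $q$ with $q_a$ replaced by $\hat q_a$, then*
$$r_a(q')=0\qquad\text{and}\qquad R(q')=R(q)-r_a(q).$$

A repair may create conflicts at other arcs, but the residual falls by exactly the amount repaired. For unconditional arcs, $r_a$ is a scaled Rényi divergence, as in [5]. In that case (3) is the scaling step of unbalanced optimal transport [6], and it is related to norm-product message passing [7].

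## 3 A Convergent Local Inconsistency Reduction Algorithm

To get a rate, we need a large residual to be visible locally. For arbitrary states it need not be.

> **Example 2.** Put $A$ unconditional arcs with $\kappa_a=1$ on one binary variable. Let $\nu$ and $q_2,\dots,q_A$ be uniform, and let $q_1$ tend to a point mass. Then $R\to A\log2$, while $\sum_ar_a\to\log2$. □

The cause is an overconfident $q_1$, and the remedy is to smooth each repair slightly. The smoothing shrinks as the residual does, and it is heaviest on unlikely source values, where it costs least.

Let $d\ge2$ bound the number of joint values of each $S_a\cup T_a$. Define
$$\overline\kappa_a=\max(1,\kappa_a),\qquad\underline\kappa_a=\min(1,\kappa_a),\qquad K=\sum_a\overline\kappa_a,$$
$$\theta=2^{-10}d^{-2}K^{-3},\qquad L=14+3\log(dK).$$

**Algorithm 1 (randomized LIR).** The input is a PDG in the convex range and an accuracy $\varepsilon\in(0,1/2]$.

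1. Make every $q_a$ uniform, and set $\rho\leftarrow G(q)$.
2. While $\rho>\varepsilon$, perform the following iteration.
   - **Audit.** With probability $1/K$, compute $G(q)$. If it was computed and is at most $\rho/2$, set $\rho\leftarrow G(q)$ and end this iteration.
   - **Repair.** Draw an arc $a$ with probability $\overline\kappa_a/K$. Obtain the marginal $\nu_q(S_a,T_a)$ and compute $\hat q_a$ by (3). Put
   $$\tilde q_a(\cdot|s)=(1-\delta_s)\,\hat q_a(\cdot|s)+\delta_s\,\mathrm{Unif},\qquad\delta_s=\frac{\theta\rho}{\rho+\underline\kappa_a\nu_q(s)}.$$
   Replace $q_a$ by $\tilde q_a$ if this decreases $Z$.
3. Return $q$.

The acceptance test is local, because the replacement multiplies $Z$ by
$$\sum_{s,t}\nu_q(s,t)\big(q_a(t|s)/\tilde q_a(t|s)\big)^{\kappa_a}.$$

**Prop 3.1 (local to global).** *Every state visited by Algorithm 1 satisfies*
$$R(q)\le G(q)\le2L\sum_a\overline\kappa_a\big(1-e^{-r_a(q)}\big)\le2L\sum_a\overline\kappa_a\,r_a(q).$$

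**Theorem 3.2.** *Let $\gamma>0$, and let $\mathcal M$ be any PDG with $\beta\ge\gamma\alpha$ and finite inconsistency. Algorithm 1 stops after at most*
$$9LK\,\Big\lceil\log_2\frac{K\log d}{\varepsilon}\Big\rceil$$
*iterations in expectation. Initialization uses $A$ marginals of the form $\nu_q(S_a,T_a)$, and each iteration uses at most two in expectation. The output always satisfies*
$$D(\mu^*\|\nu_q)\le\varepsilon,\qquad 0\le\langle\!\langle\mathcal M\rangle\!\rangle_\gamma+\gamma\log Z(q)\le\gamma\varepsilon.$$

The cpds may be deterministic, may have arbitrarily small entries, and may conflict arbitrarily badly. Queries can be put directly to the output factor graph. By Pinsker's inequality, whenever $\mu^*(x)>0$,
$$|\nu_q(y|x)-\mu^*(y|x)|\le\sqrt{2\varepsilon}/\mu^*(x).$$

Comparing the gain of a random coordinate with a duality gap is the idea behind stochastic dual coordinate ascent [8], whose linear rate assumes Lipschitz gradients. The Bregman variance-reduction rates of [9] depend on an additional regularity function. Relative smoothness [10] does apply to (1), but it gives a bound of order $K\log(K/\varepsilon)$ rounds, each using all $A$ marginals. The new ingredient here is Prop 3.1, which needs no regularity assumption.

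Because the theorem holds on every graph, it also reaches some PDGs of unbounded tree-width, such as grids.

**Corollary 3.2.1.** *Consider binary PDGs in the convex range whose arcs join single variables along the edges of a planar graph. Suppose each cpd is positive and is unchanged by flipping both of its variables. Then the inconsistency (within $\gamma\varepsilon$) and the marginals on arcs (within ε) can be computed in an expected number of arithmetic operations polynomial in $N$, $K$ and $\log(1/\varepsilon)$.*

## 4 Bounded Tree-Width

### 4.1 The Convex Range (small γ)

A repair changes one factor and reads one marginal. On a balanced tree decomposition both take logarithmic time, an idea due to Delcher, Grove, Kasif and Pearl [11].

**Theorem 4.1.** *Fix bounds on the tree-width and on the sizes of value sets. For $\gamma>0$ and $\beta\ge\gamma\alpha$, Algorithm 1 can be run in*
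$$O\big(N+K\log^2(N+K)\log(K/\varepsilon)\big)$$
*expected arithmetic operations. For unweighted PDGs with $\gamma\le1$, we have $K\le A/\gamma$.*

For bounded $\beta/\gamma$, this replaces the quartic bound of [3] by the cost of inference in a Bayesian network, up to logarithmic factors. Near-linear interior-point methods are known for programs of small tree-width [12], and it may be possible to adapt them to the conic program of [3]. They are not local, and they do not give Theorem 3.2.

### 4.2 Beyond Convexity (large γ)

When $\gamma>1$, each unweighted arc rewards determinism, and enough arcs into a variable force it to a single value. This lets a PDG express the variational form of marginal MAP [13], a problem known to be hard on polytrees and trees [14, 15]. The product gadget in our proof follows the idea of the partition reduction in [15].

**Theorem 4.2.** *Fix a rational $\gamma>1$. Inference is NP-hard for unweighted PDGs with binary variables and tree-width at most 9. It is also NP-hard for unweighted PDGs of tree-width 1 with value sets of size at most 512. Both statements hold under the promise that the optimal distribution is unique and gives the queried event probability 0 or 1.*

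So, unless P = NP, the bounded tree-width conjecture of [1] does not extend to any rational $\gamma>1$. The value of the inconsistency is easier to approximate than its minimizer.

**Theorem 4.3.** *Let $\gamma>0$ and the weights be arbitrary. Suppose we are given a tree decomposition with at most $N$ clusters, each having at most $\Delta$ joint values. Put $W=\gamma N+\sum_a|\beta_a-\gamma\alpha_a|$. A distribution whose score is within ε of $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ can be computed, together with its score, in*
$$O\big(n\cdot\mathrm{poly}(\Delta)\cdot(\Delta W/\varepsilon+2)^{\Delta}\big)$$
*arithmetic operations.*

Discretization has been used before for marginal MAP [15] and for the Bethe free energy [16]. Our proof rounds by sampling, which preserves zeros and removes all dependence on the cpds.

The theorem also gives approximate inference once the PDG is slightly perturbed.

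**Corollary 4.3.1.** *Let $E$ be an event within one cluster. Add soft evidence that changes the score by $-\lambda\mu(E)$, where λ is uniform on $[-\sigma,\sigma]$. Let μ be the output of Theorem 4.3 on the perturbed PDG. Then*
$$\mathbb E_\lambda\Big[\max_{\mu'\text{ optimal}}|\mu(E)-\mu'(E)|\Big]\le2\sqrt{\varepsilon/\sigma},$$
*where $\mu'$ ranges over the optimal distributions of the perturbed PDG.*

For unweighted binary PDGs with $w$, γ and ε fixed, Theorem 4.3 takes time $O(n^{2^{w+1}+1})$. This exponent has the right order.

**Theorem 4.4.** *Assume ETH, and fix a rational $\gamma>1$. There is a constant $c>0$ such that, for every sufficiently large $w$, no algorithm running in time $O(n^{c2^w})$ computes $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ within $\pm1$ for all unweighted binary PDGs of tree-width at most $w$.*

## 5 Discussion

In the convex range, an agent never has to consider all of its conflicts at once. It can keep a factor graph, compare it with one randomly chosen belief at a time, and certify its own progress. Outside that range, the choice between nearly tied resolutions is hard even on a tree.

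There are three limits to these results.

1. The bound for Algorithm 1 grows with the ratios $\beta_a/\gamma$, so interior-point methods remain preferable for extremely small γ.
2. Its analysis assumes exact marginals and real arithmetic. We have not analyzed rounding errors or sampled marginals.
3. The threshold concerns the class of all unweighted PDGs of bounded width. The hard instances use about $\gamma/(\gamma-1)$ parallel arcs on some variables, so a class with bounded degree may have a higher threshold.

## A Proofs and Lemmas

### A.1 Residual Inconsistency

*Proof of Prop 2.1 and Corollary 2.1.1.* We have
$$D(\mu\|\nu_q)=-H(\mu)-\mathbb E_\mu\log\Psi+\sum_a\kappa_a\mathbb E_\mu\log q_a+\log Z(q)$$
and
$$D_a(\mu\|q_a)=-H_\mu(T_a|S_a)-\mathbb E_\mu\log q_a.$$
Substituting these into (2) gives (1).

Hence $\mu^*$ attains the minimum that defines $R(q)$. Dropping the nonnegative terms $\kappa_aD_a$ gives $R(q)\ge D(\mu^*\|\nu_q)$. Taking $\mu=\nu_q$ gives $R(q)\le G(q)$. □

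*Proof of Prop 2.2.* The support of ν is Ω, so $q'$ is a state. Since $\eta\kappa_a=1-\eta$, on Ω we have
$$\nu(t|s)\Big(\frac{q_a(t|s)}{\hat q_a(t|s)}\Big)^{\kappa_a}=c_s^{1+\kappa_a}\,\hat q_a(t|s).\tag{4}$$
Multiply by $\nu(s)$ and sum to get $Z(q')/Z(q)=\sum_s\nu(s)c_s^{1+\kappa_a}$. Equation (4) also shows that $\nu_{q'}(T_a|S_a)=\hat q_a$, so $r_a(q')=0$.

Equating the instances of (2) for $q$ and $q'$ gives
$$D(\mu\|\nu)+\kappa_aD_a(\mu\|q_a)=\log\frac{Z(q)}{Z(q')}+D(\mu\|\nu_{q'})+\kappa_aD_a(\mu\|\hat q_a).$$
Minimizing over μ yields $r_a(q)=\log(Z(q)/Z(q'))=R(q)-R(q')$. □

### A.2 Convergence

Parts (a) and (b) of the next lemma are standard; see [17] for (b).

**Lemma A.1.** *Let $x,z$ be distributions on a finite set, and put $h=\frac12\sum_t(\sqrt{x_t}-\sqrt{z_t})^2$.*

*(a) $2h\le D(x\|z)$.*

*(b) If $z>0$ and $x\le\Lambda z$, then $D(x\|z)\le2(2+\log\Lambda)\,h$.*

*(c) If $z>0$, $\kappa>0$, $\eta=1/(1+\kappa)$ and $c=\sum_tx_t^\eta z_t^{1-\eta}$, then $c^{1+\kappa}\le1-\min(1,\kappa)\,h$.*

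*Proof.* Let $b=\sum_t\sqrt{x_tz_t}=1-h$.

(a) Jensen's inequality gives $D(x\|z)\ge-2\log b\ge2h$.

(b) Write $D(x\|z)=\sum_tz_t\,\phi(x_t/z_t)$, where $\phi(r)=r\log r-r+1$. It suffices to show that
$$g(v):=\big(2+2\max(0,\log v)\big)(v-1)^2-\phi(v^2)\ge0\qquad(v\ge0).$$
We have $g(1)=0$. On $(0,1]$, $g'(v)=4(v-1-v\log v)\le0$. On $[1,\infty)$,
$$g(v)=(v-1)(3v-1)-2(2v-1)\log v,$$
so $g'(1)=0$ and $g''(v)=6-4/v-2/v^2\ge0$.

(c) If $\kappa\ge1$, then $2\eta\le1$, and Jensen's inequality gives $c=\mathbb E_z[(\sqrt{x/z})^{2\eta}]\le b^{2\eta}$. If $\kappa\le1$, it gives $c=\mathbb E_x[(\sqrt{z/x})^{2(1-\eta)}]\le b^{2(1-\eta)}$. With $m=\min(1,\kappa)$, both cases yield
$$c^{1+\kappa}\le b^{2m}\le(1-h)^m\le1-mh.\qquad\square$$

*Proof of Prop 3.1.* The acceptance test ensures that $R$ never increases. The number ρ is a current or earlier value of $G$. So at all times
$$D(\mu^*\|\nu)\le R\le\rho.\tag{5}$$
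Every $q_a$ stays strictly positive, and ρ never increases.

Arcs with $\kappa_a=0$ contribute nothing to $G$. Fix an arc with $\kappa_a>0$. Write $m=\underline\kappa_a$ and $\ell_a=1-e^{-r_a}$. Let $h_s$ be the quantity $h$ of Lemma A.1 for $\nu(\cdot|s)$ and $q_a(\cdot|s)$. Prop 2.2 and Lemma A.1(c) give
$$m\sum_s\nu(s)h_s\le\ell_a\le r_a\le R\le\rho.\tag{6}$$
If $\rho=0$, the algorithm has just found $G=0$ and there is nothing to prove. So assume $\rho>0$.

**A lower bound on $q_a$.** By (5), data processing and Lemma A.1(a), we have $(\sqrt{\nu(s)}-\sqrt{\mu^*(s)})^2\le\rho$. Hence each of $\nu(s)$ and $\mu^*(s)$ is at most twice the other plus $2\rho$. It follows that, at all times, $\rho+m\nu(s)$ and $\rho+m\mu^*(s)$ are within a factor 3 of each other.

Let $\rho'\ge\rho$ and $\nu'$ be the values used in the last accepted repair of $a$. Then
$$d\,q_a(t|s)\ge\frac{\theta\rho'}{\rho'+m\nu'(s)}\ge\frac{\theta\rho'}{3(\rho'+m\mu^*(s))}\ge\frac{\theta\rho}{3(\rho+m\mu^*(s))}\ge\frac{\theta\rho}{9(\rho+m\nu(s))}.\tag{7}$$
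If there has been no such repair, then $q_a$ is uniform and the final bound holds trivially.

**Bounded likelihood ratios.** Suppose $\nu(s)>0$. Let $x=\nu(t|s)$ and $z=q_a(t|s)$. If $x>4z$, then $h_s\ge x/8$, and (6) gives $m\nu(s)x\le8\rho$. By (7),
$$\frac xz\le\frac{9d\,(x\rho+m\nu(s)x)}{\theta\rho}\le\frac{81d}\theta.$$
The bound $x/z\le81d/\theta$ also holds when $x\le4z$.

**Conclusion.** We have $2+\log(81d/\theta)\le L$ and $\kappa_a=\overline\kappa_am$. So Lemma A.1(b) and (6) give
$$\kappa_aD_a(\nu\|q_a)\le2L\kappa_a\sum_s\nu(s)h_s\le2L\,\overline\kappa_a\ell_a.$$
Summing over the arcs proves the claim. □

*Proof of Theorem 3.2.* The returned state has $G(q)=\rho\le\varepsilon$, so Corollary 2.1.1 gives both guarantees. An audit uses $A$ marginals and a repair uses one. An iteration therefore uses at most $A/K+1\le2$ in expectation.

**One repair.** Since $\delta_s\le\theta\le1/(2K)$,
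$$(1-\delta_s)^{-\kappa_a}\le e^{2\kappa_a\delta_s}\le1+4\kappa_a\delta_s.$$
The definition of $\delta_s$ gives $\kappa_a\nu(s)\delta_s\le\overline\kappa_a\theta\rho\le K\theta\rho$. Now use $\tilde q_a\ge(1-\delta_s)\hat q_a$, equation (4) and $c_s\le1$. The proposal multiplies $Z$ by a factor
$$\zeta\le\sum_s\nu(s)c_s^{1+\kappa_a}(1-\delta_s)^{-\kappa_a}\le1-\ell_a+4dK\theta\rho\le1-\ell_a+\frac\rho{8LK}.$$
The last step uses $L\le32dK$.

The repair decreases $R$ by $\max(0,-\log\zeta)\ge1-\zeta$. By Prop 3.1, the expected decrease is at least
$$\sum_a\frac{\overline\kappa_a}K\ell_a-\frac\rho{8LK}\ \ge\ \frac{G(q)}{2LK}-\frac\rho{8LK}.\tag{8}$$

**One epoch.** An epoch is a maximal run of iterations that begin with the same ρ. Call an iteration *low* if it begins with $G\le\rho/2$, and *high* otherwise.

Each low iteration ends the epoch with probability $1/K$. So an epoch has at most $K$ low iterations in expectation.

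Each high iteration performs a repair. By (8), it decreases $R$ by at least $\rho/(8LK)$ in conditional expectation. All decreases are nonnegative, and by (5) they total at most ρ within the epoch. So an epoch has at most $8LK$ high iterations in expectation.

An epoch therefore has expected length at most $9LK$, whatever state it starts from. Initially $\rho\le\sum_a\kappa_a\log d\le K\log d$, and each epoch at least halves ρ. This gives the stated bound. □

*Proof of Corollary 3.2.1.* Suppose every $q_a$ is invariant under flipping both variables. Then $\nu_q$ is invariant under flipping all variables, so the next repair preserves the invariance. Thus $\nu_q$ is always a planar Ising model with no external field. Its partition function takes polynomially many arithmetic operations [18].

By symmetry, the marginal on an arc is determined by the probability π that its ends agree. Doubling the weight of agreement on that arc multiplies the partition function by $1+\pi$, so π can be computed too. Apply Theorem 3.2 with accuracy $\varepsilon^2$, and then Pinsker's inequality. □

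### A.3 Algorithms for Bounded Tree-Width

*Proof of Theorem 4.1.* We use the following result [19, 20]. For fixed $w$, a graph with $N$ vertices and tree-width $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$, computable in linear time.

Assign each arc to a cluster that contains it. Below each cluster, attach a balanced binary tree of copies of that cluster, with one leaf for each assigned arc $a$. That leaf holds the factor $p_a^{\beta_a/\gamma}q_a^{-\kappa_a}$. The resulting tree has $O(n)$ nodes, bounded degree, and depth $O(\log n)$.

Store every upward sum-product message. Computing them all takes $O(n)$ operations, and the root gives $Z(q)$. Changing one factor affects only the messages on the path from its leaf to the root.

To find $\nu_q(S_a,T_a)$, compute the downward messages along the path from the root to the leaf of $a$. Each one needs only the previous downward message and the stored upward messages of the siblings.

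So updates and marginals both cost $O(\log n)$ operations. Combine this with Theorem 3.2, noting that $A\le K$ and that $d$ is bounded. □

*Proof of Theorem 4.3.* Call a family $(\mu_C)$ of cluster distributions *calibrated* if adjacent clusters agree on their intersection. Define $\tilde F$ on calibrated families by (1), with $H(\mu)$ replaced by
$$\sum_CH(\mu_C)-\sum_{\text{adjacent }C,C'}H(\mu_{C\cap C'}).$$
By the chain rule, this expression is at least $H(\mu)$ for every μ with these marginals. Equality holds for the junction-tree distribution $\prod\mu_C/\prod\mu_{C\cap C'}$. So $\tilde F$ is the value of $F$ at that distribution, and $\min\tilde F=\min F$.

Let μ minimize $F$. Let $\hat\mu$ be the empirical distribution of $m=\lceil\Delta W/\varepsilon\rceil$ independent samples from μ. Its cluster marginals are calibrated, and their entries are multiples of $1/m$.

The linear term of $\tilde F(\hat\mu)$ is unbiased. For each subset $U$ of a cluster,
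$$0\le H(\mu_U)-\mathbb E\,H(\hat\mu_U)=\mathbb E\,D(\hat\mu_U\|\mu_U)\le\sum_{u:\,\mu(u)>0}\frac{\operatorname{Var}\hat\mu(u)}{\mu(u)}\le\frac\Delta m.$$
Hence
$$\mathbb E\,\tilde F(\hat\mu)\le\min F+\Big(N+\sum_a|\kappa_a|\Big)\frac\Delta m\le\min F+\frac\varepsilon\gamma.$$
So some calibrated family with entries in $\frac1m\mathbb Z$ has score within ε of optimal.

Each cluster has at most $(m+1)^\Delta$ such tables. The function $\tilde F$ is a sum of terms that each depend on one table, and calibration constrains only adjacent tables. Min-sum dynamic programming on the tree finds the best family within the stated bound, using messages indexed by the tables on the intersections. □

This algorithm only adds and compares local scores. For rational inputs it therefore runs in the bit model with polynomial overhead: use $\varepsilon/2$, and evaluate each local score to a small multiple of $\varepsilon/n$.

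*Proof of Corollary 4.3.1.* Up to an additive constant, the perturbation is an unconditional arc with $\alpha=1$, $\beta=\gamma$, and cpd proportional to $e^{\lambda1_E/\gamma}$. It leaves $W$ unchanged.

The function $f(\lambda)=\max_\mu\big(\lambda\mu(E)-[\![\mathcal M]\!]_\gamma(\mu)\big)$ is convex, with slopes in $[0,1]$. If μ is ε-optimal at λ and $h>0$, then
$$f(\lambda\pm h)\ge f(\lambda)-\varepsilon\pm h\mu(E).$$
So the values $\mu(E)$ of all ε-optimal distributions lie in an interval of length
$$\big(f(\lambda+h)-2f(\lambda)+f(\lambda-h)+2\varepsilon\big)/h.$$
The second difference is nonnegative, and its integral over $\mathbb R$ is at most $h^2$. The mean length is therefore at most $h/(2\sigma)+2\varepsilon/h$. Take $h=2\sqrt{\sigma\varepsilon}$. □

### A.4 Hardness Results

Fix a rational $\gamma>1$ and an integer $k_\gamma$ with $k_\gamma(\gamma-1)>\gamma$.

Consider a system of constraints on binary *decision variables* $B=(B_1,\dots,B_J)$ and further binary variables $Y$. Let $\#(b)$ count the solutions with $B=b$, and suppose some solution exists. Build an unweighted PDG on these variables and one more binary variable $O$, with the following arcs:

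- an arc $\emptyset\to O$ asserting $O=1$;
- for each constraint, a deterministic arc from its variables to $O$, giving its truth value;
- for each $j$, $k_\gamma$ arcs $\emptyset\to B_j$ carrying the uniform distribution.

**Lemma A.2.** *This PDG has inconsistency $Jk_\gamma\log2-\gamma\log\max_b\#(b)$. Its optimal distributions are exactly those that fix $B$ to a maximizer $b$ and are uniform over the solutions extending $b$.*

*Proof.* A distribution has finite score exactly when it is supported on solutions with $O=1$. The deterministic arcs then contribute nothing, and the score is
$$Jk_\gamma\log2+\Big[k_\gamma(\gamma-1)\sum_jH(B_j)-\gamma H(B)\Big]-\gamma H(Y|B).$$
Since $H(B)\le\sum_jH(B_j)$, the bracket is nonnegative, and it vanishes only when $B$ is constant. Also $H(Y|B)\le\log\max_b\#(b)$. The stated distributions are exactly those that attain both bounds. □

**Lemma A.3.** *Suppose we are given $k=2^g$ equations $\sum_ja_{ij}b_j=u_i$ in nonnegative integers, with $u_i\le\Sigma_i:=\sum_ja_{ij}$. Write $e_i(b)=\sum_ja_{ij}b_j-u_i$, and choose $\ell$ so that every $\Sigma_i+1<2^\ell$. There is a constraint system with $O(g+J\ell)$ variables and constraints such that*
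$$\#(b)=\sum_{i=1}^k\big[(\Sigma_i+1)^2-e_i(b)^2\big]>0.$$
*Its PDG has tree-width at most $g+9$. For fixed $g$, it can be built in polynomial time.*

*Proof.* We first count a sum $x_0+\dots+x_J$ of $\ell$-bit numbers, using an automaton with four states: *wait*, $0$, $1$ and *done*. It has one block of $\ell+1$ transitions for each $x_j$. The moves *wait* → *wait* and *done* → *done* are always allowed.

The first $\ell$ transitions of block $j$ are indexed by $r=\ell-1,\dots,0$. They allow every move within $\{0,1\}$. They also allow *wait* → 0 if bit $r$ of $x_j$ is 1. The last transition of the block sends 0 and 1 to *done*.

A run that leaves *wait* at bit $r$ has $2^r$ continuations. So there are exactly $\sum_jx_j$ runs from *wait* to *done*.

Let $Y$ consist of $g$ bits that encode an index $i$, together with the state sequences of two such automata. Use these numbers:

- for the first automaton, $x_0=1+\Sigma_i-u_i$ and $x_j=a_{ij}b_j$;
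- for the second automaton, $x_0=1+u_i$ and $x_j=a_{ij}(1-b_j)$.

For given $i$ and $b$, the two automata have $\Sigma_i+1+e_i(b)$ and $\Sigma_i+1-e_i(b)$ runs. Both counts are positive. Multiplying them and summing over $i$ gives $\#(b)$.

Impose one constraint for each joint transition, with the initial and final conditions included in the first and last. Such a constraint involves the $g$ index bits, at most one $B_j$, and eight state bits. Taken in order, and with $O$ added, these sets form a path decomposition with clusters of size at most $g+10$. □

*Proof of Theorem 4.2.* We reduce from Subset Sum, with positive integers $a_1,\dots,a_{J-1}$ and positive target $u$. Set $a_J=u$ and $M=2^{J+2}$. Apply Lemma A.3 with $g=0$, coefficients $Ma_j+2^j$, and target $Mu$. Then
$$e(b)=M\Big(\sum_ja_jb_j-u\Big)+\sum_j2^jb_j,$$
and the last sum lies in $[0,M/2)$.

If the parenthesis is nonzero, then $|e(b)|>M/2$. If it is zero, then $|e(b)|<M/2$, and distinct vectors $b$ give distinct values. It is zero for $b=(0,\dots,0,1)$.

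So $\#$ has a unique maximizer, and this maximizer has $b_J=0$ exactly when the Subset Sum instance is solvable. By Lemma A.2, the optimal distribution is unique, and its marginal on $B_J$ decides the instance.

For tree-width 1, drop $O$ and represent the constraints as follows.

- Use one variable for each cluster of the path decomposition. Its values are the at most $2^9$ assignments that satisfy that cluster's constraint.
- Use one variable for each intersection of consecutive clusters, with deterministic projection arcs from both clusters.
- Attach each $B_j$ by a projection arc from one cluster that contains it, and keep its $k_\gamma$ uniform arcs.

The underlying graph is a tree. Its settings with $\Psi>0$ correspond bijectively to the solutions of the constraint system. So the proof of Lemma A.2 applies unchanged. □

*Proof of Theorem 4.4.* Consider systems of $m$ equations over 0/1 variables, each of which sets a sum of one to three variables equal to 1. The standard reduction from 3-SAT to this problem (1-in-3 SAT) has linear size. By ETH and the sparsification lemma [21], there is a constant $c_0>0$ such that solvability cannot be decided in time $O(2^{c_0m})$.

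Fix $w\ge9$, and put $g=w-9$ and $k=2^g$. Divide the equations into $k$ groups of at most $\lceil m/k\rceil$. Combine each group into one equation, using the multipliers $1,4,4^2,\dots$. There are no carries, so the solutions are unchanged, and $u_i\le\Sigma_i<4^{\lceil m/k\rceil}$.

Apply Lemma A.3, and put
$$U=\sum_i(\Sigma_i+1)^2\le k\,16^{\lceil m/k\rceil}.$$
If the system is solvable, then $\max\#=U$. Otherwise $\max\#\le U-1$.

Take $3U$ disjoint copies of the constraint system, and form the PDG of Lemma A.2. It has tree-width at most $w$. If the system is solvable, its inconsistency equals an explicit number. Otherwise the inconsistency exceeds that number by at least
$$3U\gamma\log\frac U{U-1}\ge3.$$
So an estimate within $\pm1$ decides solvability.

For fixed $w$, this PDG has size $n=O(Um^2)=O(2^{5m/k})$, and it can be built in time $O(n^2)$. An algorithm running in time $O(n^{c2^w})$ would therefore decide solvability in time
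$$O\big(2^{10m/k}+2^{2560\,cm}\big).$$
For $c=c_0/2560$ and $k\ge10/c_0$, this contradicts the choice of $c_0$. □
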